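\documentclass[11pt]{article}
\usepackage[letterpaper,textheight=8.7in,textwidth=6.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\corele}{\textsc{CoReL-E}}
\newcommand{\coreli}{\textsc{CoReL-I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
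\newcommand{\av}{\mathrm{av}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oB}{\overline{B}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oc}{\overline{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Cost-Driven Representation Learning for\\ Linear Quadratic Gaussian Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the finite-sample guarantee of Tian, Zhang, Tedrake and Sra for infinite-horizon Linear Quadratic Gaussian (LQG) control, in which a state representation is learned from the costs along one trajectory. We give a short proof under the same assumptions. It covers both of their methods, the one that fits latent transitions directly and the one modeled on MuZero. The proof has a single concentration step: the empirical moments of the trajectory, up to order four, are close to their expectations. On this event, one deterministic inequality controls every regression in both methods. Completing the square then bounds the cost of the learned policy. No small-ball estimate, martingale, blocking or covering argument is needed, and the resulting $T^{-1}$ bound has a smaller polynomial factor.
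\end{abstract}

\section{Introduction}

A controller that sees only noisy, partial observations has to summarize its history in a latent state. One way to learn the summary is to require that it predict future costs, as MuZero does~\citep{muzero}. LQG control is a natural test of this idea, because the right summary is known: it is the Kalman estimate.

\citet{part1} analyzed cost-driven learning over a finite horizon. The sequel~\citep{part2}, which follows the conference paper~\citep{cdc}, treats the time-invariant problem with an infinite horizon. Its main theorem concerns two methods, \corele{} and \coreli{}. From one trajectory of length about $T$, each returns a policy whose suboptimality is $T^{-1}$ times a polynomial in the dimensions and logarithmic factors. The proof is long because the regressions are awkward. Their features are products of dependent Gaussians, their noise is not a martingale difference sequence, and some features are themselves learned from the same data. Each obstacle receives its own argument, the first through the small-ball method of~\citet{simchowitz}. We know of no proof outside these papers.

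Can the three obstacles be removed together? Every regression in question depends on the data only through empirical moments of order at most four. Each such moment is a polynomial in one Gaussian vector, and stability makes its gradient small. So the moments concentrate, and it remains to compute with expectations.

The tools are classical, and several have been used in nearby problems. \citet{jedra} and \citet{tutorial} view a whole trajectory as a linear image of its noise to control empirical second moments. We do the same at order four. \citet{turecht} use Gaussian fourth-moment identities and hypercontractivity for quadratic features in linear quadratic control. \citet{sattar} survey the use of hypercontractivity, together with blocking and martingales, for bilinear systems. Other sources are credited where they are used.

The contributions are the following.
\begin{itemize}
\item We prove Theorem~1 of~\citet{part2} for the unchanged algorithms. The outside inputs are textbook LQG theory, the Gaussian Poincar\'e inequality and Gaussian hypercontractivity.
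\item We reduce all five regressions to one moment bound (Lemma~\ref{lem:mom}) and one use of the normal equations (Lemma~\ref{lem:reg}). Explicit and implicit learning of the dynamics become two cases of one calculation.
\item We bound the cost of a finite-history policy directly (Lemma~\ref{lem:cost}), without analyzing the stability or the stationary covariance of its closed loop.
\end{itemize}

\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|v\|_N^2:=v^\top Nv$ for symmetric $N$, and $\|\zeta\|_{L^q}:=(\E\|\zeta\|^q)^{1/q}$. Semicolons stack vectors, and $v_{i:k}:=[v_i;\ldots;v_k]$. For a matrix $M$, we let $M^\dagger$ be its pseudoinverse and $\sigma_{\min}(M):=\min_{\|a\|=1}\|M^\top a\|$.

\section{Problem setup}
\label{sec:setup}

The system and its cost are
\begin{equation}
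x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2,
\end{equation}
where $x_t\in\R^{d_x}$, $y_t\in\R^{d_y}$, $u_t\in\R^{d_u}$ and $Q\succcurlyeq0$. The vectors $x_0\sim\gauss(0,\Sigma_0)$, $w_t\sim\gauss(0,\Sigma_w)$ and $v_t\sim\gauss(0,\Sigma_v)$ are independent. A policy $\pi$ chooses $u_t$ from the observations and inputs so far. Its cost is $J(\pi):=\limsup_{n}\frac1n\sum_{t<n}\E c_t$, and $J^*$ is the optimal cost. The learner knows $R$ but none of the other matrices.

The optimal policy is built from the positive semidefinite solutions $P$ and $\Sigma$ of two Riccati equations:
\begin{align}
P&=Q+A^\top PA-K^\top\Psi K, & \Psi&:=R+B^\top PB, & K&:=-\Psi^{-1}B^\top PA,\label{eq:dare}\\
\Sigma&=\Sigma_w+A\Sigma_eA^\top, & \Sigma_e&:=(I-LC)\Sigma, & L&:=\Sigma C^\top(C\Sigma C^\top+\Sigma_v)^{-1}.
\end{align}
Put $\oA:=(I-LC)A$ and $\oB:=(I-LC)B$. The assumptions come from~\citet{part2}.

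\begin{assumption}\label{asp}
The following hold, with $\nu,\mu,\sigma_v,r=\Omega(1)$.
\begin{enumerate}
\item $(A,C)$ is observable and $(A,\Sigma_w^{1/2})$ is controllable.
\item $\|A^k\|,\|\oA^k\|\le\alpha\rho^k$ for all $k\ge0$, where $\rho\in(0,1)$ and $\alpha=\bigo(1)$.
\item $\Phi:=[B,AB,\ldots,A^{d_x-1}B]$ satisfies $\sigma_{\min}(\Phi)\ge\nu$.
\item $\oQ:=\sum_{k=0}^{d_x-1}(A^k)^\top QA^k\succcurlyeq\mu^2I$.
\item $\Sigma_v\succcurlyeq\sigma_v^2I$ and $R\succcurlyeq r^2I$.
\item $A,B,C,Q,R,\Sigma_w,\Sigma_v,\Sigma_0$ have norm $\bigo(1)$.
\end{enumerate}
\end{assumption}

Data are collected under \emph{exploration}, meaning independent inputs $u_t\sim\gauss(0,\sigma_u^2I)$ with $\sigma_u=\Theta(1)$. As in~\citet{part2}, constants may depend on $\sigma_u$, on $(1-\rho)^{-1}$ and on the bounds in Assumption~\ref{asp}. They do not depend on the dimensions or on the parameters $H,T,p$ below. A quantity is \emph{small} if it is at most a suitable positive constant.

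Since $\mu^2I\preccurlyeq\oQ\preccurlyeq\bigo(1)I$, the change of coordinates $x\mapsto\oQ^{1/2}x$ alters these bounds only by constant factors. It leaves the data unchanged. We therefore work in the \emph{normalized parameterization} $\oQ=I$ of~\citet{part1}. Iterating $P\preccurlyeq Q+A^\top PA$ and $\Sigma\preccurlyeq\Sigma_w+A\Sigma A^\top$ shows that $P$ and $\Sigma$ have norm $\bigo(1)$. Hence so do $\Psi,K,L$ and $\Sigma_e$.

\subsection{The latent model}

The Kalman filter is $z_{t+1}=\oA z_t+\oB u_t+Ly_{t+1}$. We keep the standing convention of~\citet[\S2.1]{part2} that it starts in steady state. That is, the initial estimate $z_0$, which takes the place of $y_0$, is centered Gaussian; $x_0-z_0\sim\gauss(0,\Sigma_e)$ is independent of $z_0$; and both are independent of the later noises. Let
\[
\cG_{t,0}:=\sigma(z_0,y_{1:t},u_{0:(t-1)}),\qquad \cG_{t,1}:=\sigma(z_0,y_{1:t},u_{0:t}).
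\]
We use two textbook facts~\citep{astrom,kwakernaak}.
\begin{itemize}
\item[(F1)] Under any policy, $x_t-z_t\sim\gauss(0,\Sigma_e)$ is independent of $\cG_{t,1}$. The optimal cost is $J^*=\tr(P\Sigma_w)+\tr(K^\top\Psi K\Sigma_e)$, which here is $\bigo(d_x)$.
\item[(F2)] For any stable $A$ and any $B$, $Q\succcurlyeq0$, $R\succ0$, equation~\eqref{eq:dare} has a unique positive semidefinite solution. The matrix $A+BK$ is stable, and without noise $u_t=Kx_t$ minimizes $\sum_{t\ge0}c_t$ from every $x_0$.
\end{itemize}

Convolution with $(A^k)_{k\ge0}$ or $(\oA^k)_{k\ge0}$ has norm at most $\alpha/(1-\rho)$ on square-summable sequences. So, whatever the inputs and uniformly in $n$, the linear map
\begin{equation}\label{eq:stable}
W_n:=[x_0;z_0;u_{0:n};w_{0:(n-1)};v_{1:n}]\ \longmapsto\ X_n:=[x_{0:n};z_{0:n};u_{0:n};y_{1:n}]
\quad\text{has norm }\bigo(1).
\end{equation}
Under exploration, $W_n$ is centered Gaussian with covariance of norm $\bigo(1)$. Thus
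\begin{equation}\label{eq:cov}
X_n\text{ is centered Gaussian and }\|\Cov(X_n)\|=\bigo(1).
\end{equation}

Fix a history length $H\ge1$. For $t\ge H$, define the history and the target representation by
\[
h_t:=[y_{(t-H+1):t};u_{(t-H):(t-1)}],\qquad M:=[\oA^{H-1}L,\ldots,L,\ \oA^{H-1}\oB,\ldots,\oB].
\]
We treat the present state ($j=0$) and the next state ($j=1$) together, by setting
\[
\begin{aligned}
h_{t,0}&:=h_t, & z_{t,0}&:=z_t, & M_0&:=M,\\
h_{t,1}&:=[h_t;u_t],\quad & z_{t,1}&:=Az_t+Bu_t,\quad & M_1&:=[AM,B].
\end{aligned}
\]
Summing a geometric series gives $\|M_j\|=\bigo(1)$, and (F1) gives $z_{t,j}=\E[x_{t+j}\mid\cG_{t,j}]$. Unrolling the filter for $H$ steps gives
\begin{equation}\label{eq:trunc}
z_{t,j}-M_jh_{t,j}=A^j\oA^Hz_{t-H}.
\end{equation}

\section{Method}

Algorithm~\ref{alg} restates the two methods of~\citet{part2}. Both predict the cumulative cost
\[
\oc_t:=\sum_{k=0}^{d_x-1}\bigl(c_{t+k}-\|u_{t+k}\|_R^2\bigr)=\sum_{k=0}^{d_x-1}\|x_{t+k}\|_Q^2 .
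\]
From now on, $\sum_t$ without limits runs over $H\le t\le T+H-1$.

\begin{algorithm}[ht]
\caption{\corele{} and \coreli{}~\citep{part2}}\label{alg}
\begin{algorithmic}[1]
\State Explore and record $(y_t,u_t,c_t)$ until $\oc_{T+H}$ is available.
\State For $j=0$, and in \coreli{} also for $j=1$, compute
\begin{equation}\label{eq:regN}
(\hat N_j,\hat b_j)\in\argmin_{N=N^\top,\,b}\ \sum\nolimits_t\bigl(\|h_{t,j}\|_N^2+b-\oc_{t+j}\bigr)^2 .
\end{equation}
\State Let $\hat M_j$ minimize $\|\hat M_j^\top\hat M_j-\hat N_j\|_F$ among matrices with $d_x$ rows.
\State Set $\hat M:=\hat M_0$ and $\hat z_t:=\hat Mh_t$. Compute $(\hat A,\hat B)$ by~\eqref{eq:dyn}.
\State Let $\hat Q$ be the Frobenius projection of $\widetilde Q$ onto the positive semidefinite cone, where
\begin{equation}\label{eq:regQ}
(\widetilde Q,\hat b)\in\argmin_{N=N^\top,\,b}\ \sum\nolimits_t\bigl(\|\hat z_t\|_N^2+b-(c_t-\|u_t\|_R^2)\bigr)^2 .
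\end{equation}
\State Let $\hat K$ be the gain~\eqref{eq:dare} of $(\hat A,\hat B,\hat Q,R)$.
\State Return the policy $\hat\pi$ given by $u_t=\hat K\hat Mh_t$ for $t\ge H$.
\end{algorithmic}
\end{algorithm}

The first $H$ inputs of $\hat\pi$ may come from any policy with finite second moments.

\subsection{Learning the representation}

Regression~\eqref{eq:regN} aims at $M_j^\top M_j$. The next proposition shows that its covariates and the factor $M_j$ are both well conditioned. The use of controllability follows~\citet[Proposition~2]{part2}.

\begin{proposition}\label{prp:cond}
Under exploration, $\Omega(1)I\preccurlyeq\Cov(h_{t,j})\preccurlyeq\bigo(1)I$ for $t\ge H$ and $j\in\{0,1\}$. If $\rho^H$ is small, then $\sigma_{\min}(M_j)=\Omega(1)$.
\end{proposition}

\begin{proof}
The upper bound is part of~\eqref{eq:cov}. Let $\zeta:=a^\top y_{(t-H+1):t}+b^\top u_{(t-H):t}$. This is $a^\top v_{(t-H+1):t}$ plus an independent term, so $\sigma_v\|a\|\le\|\zeta\|_{L^2}$. By the triangle inequality and~\eqref{eq:cov}, also $\sigma_u\|b\|\le\|\zeta\|_{L^2}+\bigo(\|a\|)=\bigo(\|\zeta\|_{L^2})$. This proves the lower bound.

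Now take $t\ge\max(H,d_x)$. The vector $\bar u:=[u_{t+j-1};\ldots;u_{t+j-d_x}]$ is $\cG_{t,j}$-measurable, so $\E[z_{t,j}\mid\bar u]=\E[x_{t+j}\mid\bar u]=\Phi\bar u$. For a unit vector $a$, Jensen's inequality, \eqref{eq:trunc} and~\eqref{eq:cov} give
\[
\sigma_u\nu\le\|a^\top\Phi\bar u\|_{L^2}\le\|a^\top z_{t,j}\|_{L^2}\le\bigo(\|M_j^\top a\|)+\bigo(\rho^H).\qedhere
\]
\end{proof}

\subsection{Explicit and implicit learning of the dynamics}

Let $G:=\diag(\hat M,I)$ in \corele{} and $G:=\hat M_1$ in \coreli{}. Both methods compute
\begin{equation}\label{eq:dyn}
\hat\Theta\in\argmin_\Theta\ \sum\nolimits_t\|\Theta Gh_{t,1}-\hat z_{t+1}\|^2,
\qquad
[\hat A,\hat B]:=
\begin{cases}
\hat\Theta&\text{in \corele{}},\\
\hat\Theta G\diag(\hat M^\dagger,I)&\text{in \coreli{}}.
\end{cases}
\end{equation}
In \corele{}, this is least squares from $[\hat z_t;u_t]$ to $\hat z_{t+1}$. In \coreli{}, the dynamics are read off $\hat M_1$, and $\hat\Theta$ is the matrix that aligns the coordinates of $\hat M_1$ with those of $\hat M$. If $\hat M$ has full row rank, then $\hat M\hat M^\dagger=I$, and the second formula for $[\hat A,\hat B]$ holds in both methods.

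\section{Theoretical guarantees and proofs}

For a failure probability $p\in(0,1)$, define
\[
D:=(H+1)(d_y+d_u)+d_x(d_x+1)+1,\qquad \eps:=D^{7/2}\log^2(e/p)\,T^{-1/2}.
\]

\begin{theorem}\label{thm}
In the setting of \S\ref{sec:setup}, under Assumption~\ref{asp}, there is a constant $a_0$ with the following property. If
\begin{equation}\label{eq:burn}
H\ge\frac{\log T}{2\log(1/\rho)}\qquad\text{and}\qquad T\ge a_0Hd_xD^7\log^4(e/p),
\end{equation}
then, with probability at least $1-p$, both \corele{} and \coreli{} satisfy
\[
\min_{U^\top U=I}\|\hat M-UM\|_F=\bigo(\eps),\qquad
J(\hat\pi)-J^*=\bigo\Bigl(\frac{Hd_x(d_x+d_y)D^7\log^4(e/p)}{T}\Bigr).
\]
\end{theorem}

This is Theorem~1 of~\citet{part2} with explicit polynomials. Their requirement $H=\Omega\bigl(\log(\alpha H(d_y+d_u)T/p)/\log(1/\rho)\bigr)$ implies the first condition in~\eqref{eq:burn}. For $H$ of that order, the second condition has the form $T\ge\poly(d_x,d_y,d_u,\log(T/p))$. For longer histories, $T$ has to grow with $H$, as it does in their Lemma~1, since otherwise~\eqref{eq:regN} is underdetermined.

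The proof is completed in \S\ref{sec:proof}. In \S\ref{sec:cum}--\S\ref{sec:reg}, the system is under exploration.

\subsection{Conditional means of the costs}
\label{sec:cum}

\begin{proposition}\label{prp:mean}
There are numbers $b_Q,b_0,b_1=\bigo(d_x^2)$ such that, for all $t\ge H$ and $j\in\{0,1\}$,
\[
\E\bigl[\|x_t\|_Q^2\mid\cG_{t,0}\bigr]=\|z_t\|_Q^2+b_Q,\qquad
\E[\oc_{t+j}\mid\cG_{t,j}]=\|z_{t,j}\|^2+b_j .
\]
\end{proposition}

\begin{proof}
The vector $x_{t+j+k}-A^kz_{t,j}$ is a linear function of $x_t-z_t$, of $w_t,w_{t+1},\ldots$, and of $u_{t+j},u_{t+j+1},\ldots$. By (F1), it is centered and independent of $\cG_{t,j}$, and its law does not depend on $t$. Its second moment is $\bigo(d_x)$ by~\eqref{eq:cov}. Hence $\E[\|x_{t+j+k}\|_Q^2\mid\cG_{t,j}]=\|A^kz_{t,j}\|_Q^2+b_{j,k}$ with $b_{j,k}=\bigo(d_x)$. The first claim is the case $j=k=0$. For the second, sum over $0\le k<d_x$ and use $\oQ=I$.
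\end{proof}

\subsection{Empirical moments and persistency of excitation}

Everything that a regression uses at time $t$ is a function of the window
\[
\xi_t:=[h_t;u_t;y_{t+1};x_{t:(t+d_x)};1]\in\R^D .
\]
In particular, $h_{t+1}$ is a subvector of $\xi_t$. A \emph{quadratic} is a function $f(\xi)=\xi^\top F\xi$ with $F$ symmetric, and we put $\|f\|_F:=\|F\|_F$. The last coordinate of $\xi_t$ allows linear and constant terms. We identify $f$ with the sequence $f_t:=f(\xi_t)$. For any sequence $Y=(Y_t)$ of random variables, let
\[
\Eh[Y]:=\frac1T\sum\nolimits_tY_t,\qquad \Eb[Y]:=\frac1T\sum\nolimits_t\E Y_t,\qquad \|Y\|_\av:=\Eb[Y^2]^{1/2}.
\]
Expectations always hold the coefficients of a quadratic fixed. If the coefficients were learned from the data, this means integrating over an independent copy of the trajectory.

We need two classical inequalities. If $\phi$ is a polynomial of degree at most four in a standard Gaussian vector of any dimension, then
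\begin{equation}\label{eq:gauss}
\Var(\phi)\le\E\|\nabla\phi\|^2,\qquad \|\phi\|_{L^q}\le(q-1)^2\|\phi\|_{L^2}\quad(q\ge2).
\end{equation}
These are the Poincar\'e inequality~\citep[Theorem~3.20]{blm} and hypercontractivity~\citep[Chapter~5]{janson}.

\begin{lemma}\label{lem:mom}
There is an event $\cE$ of probability at least $1-p$ on which, for all quadratics $f$ and $g$ simultaneously,
\[
\bigl|\Eh[fg]-\Eb[fg]\bigr|\le\bigo(\eps D^{-3/2})\,\|f\|_F\|g\|_F .
\]
\end{lemma}

\begin{proof}
Let $n=T+H+d_x$, and write $X_n=\Cov(X_n)^{1/2}\gamma$ with $\gamma$ standard Gaussian. For each $i<D$, the vector $(\xi_{t,i})_t\in\R^T$ is a subvector of $X_n$. By~\eqref{eq:cov}, it equals $\Lambda_i\gamma$ for a matrix with $\|\Lambda_i\|=\bigo(1)$. Put $\Lambda_D:=0$ for the constant coordinate.

Fix four indices and let $\phi:=\frac1T\sum_t\xi_{t,i_1}\xi_{t,i_2}\xi_{t,i_3}\xi_{t,i_4}$. As a function of $\gamma$,
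\[
\nabla\phi=\frac1T\sum_{k=1}^4\Lambda_{i_k}^\top m_k,\qquad m_k:=\Bigl(\prod\nolimits_{l\ne k}\xi_{t,i_l}\Bigr)_t\in\R^T .
\]
Each $\xi_{t,i}$ has sixth moment $\bigo(1)$, so $\E\|m_k\|^2=\bigo(T)$ by H\"older's inequality. Therefore $\E\|\nabla\phi\|^2=\bigo(1/T)$, and~\eqref{eq:gauss} gives $\|\phi-\E\phi\|_{L^q}=\bigo(q^2T^{-1/2})$.

Let $\eta$ be the Euclidean norm of the array of all $D^4$ deviations $\phi-\E\phi$. The triangle inequality in $L^{q/2}$, applied to $\eta^2$, gives $\|\eta\|_{L^q}=\bigo(D^2q^2T^{-1/2})$. Take $q=2\log(e/p)$. By Markov's inequality, with probability at least $1-e^{-q}\ge1-p$,
\[
\eta\le e\|\eta\|_{L^q}=\bigo(\eps D^{-3/2}).
\]
Finally, expanding $fg$ and using Cauchy--Schwarz gives $|\Eh[fg]-\Eb[fg]|\le\eta\|f\|_F\|g\|_F$.
\end{proof}

Let $\cQ_j$ be the space of quadratics of the form $f_t=\|h_{t,j}\|_N^2+a^\top h_{t,j}+b$ with $N$ symmetric. Persistency of excitation now follows from the variance formula for such functions.

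\begin{lemma}\label{lem:pe}
Every $f\in\cQ_j$ satisfies $\|N\|_F+\|a\|=\bigo(\|f\|_\av)$ and $\|f\|_F=\bigo(\sqrt D\,\|f\|_\av)$. On $\cE$, if $\eps$ is small, it also satisfies $\Eh[f^2]\ge\frac12\|f\|_\av^2$.
\end{lemma}

\begin{proof}
The vector $h_{t,j}$ is centered Gaussian. With $\Gamma$ its covariance,
\[
\E f_t^2=(b+\tr(N\Gamma))^2+\|a\|_\Gamma^2+2\|\Gamma^{1/2}N\Gamma^{1/2}\|_F^2 .
\]
By Proposition~\ref{prp:cond}, $\|N\|_F^2+\|a\|^2=\bigo(\E f_t^2)$. Since $|\tr(N\Gamma)|=\bigo(\sqrt D\|N\|_F)$, also $b^2=\bigo(D\,\E f_t^2)$. Averaging over $t$ proves the first two claims. Lemma~\ref{lem:mom} then gives $\Eh[f^2]\ge(1-\bigo(\eps D^{-1/2}))\|f\|_\av^2$.
\end{proof}

\subsection{One bound for all regressions}
\label{sec:reg}

The next argument is the usual one for sketched least squares~\citep{sarlos}. It is deterministic on $\cE$, so $V$, $Y$ and $f$ may all depend on the data.

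\begin{lemma}\label{lem:reg}
Assume that $\cE$ holds and $\eps$ is small. Let $V$ be a subspace of $\cQ_j$, let $Y$ be a quadratic, and let $\hat f$ minimize $\Eh[(\hat f-Y)^2]$ over $V$. Then every $f\in V$ with $\|Y-f\|_F=\bigo(D)$ satisfies
\[
\|\hat f-f\|_\av\le2\|\beta\|_\av+\bigo(\eps),\qquad\text{where }\beta_t:=\E[Y_t\mid\cG_{t,j}]-f_t .
\]
Consequently, the coefficients $N$ and $a$ of $\hat f-f$ satisfy $\|N\|_F+\|a\|=\bigo(\|\beta\|_\av+\eps)$.
\end{lemma}

\begin{proof}
Let $g:=\hat f-f\in V$. The normal equations say that $\Eh[g(Y-\hat f)]=0$. Since $g_t$ is $\cG_{t,j}$-measurable, $\Eb[g(Y-f)]=\Eb[g\beta]$. Lemmas~\ref{lem:mom} and~\ref{lem:pe} now give
\begin{align*}
\tfrac12\|g\|_\av^2\le\Eh[g^2]=\Eh[g(Y-f)]
&\le\Eb[g\beta]+\bigo(\eps D^{-3/2})\|g\|_F\|Y-f\|_F\\
&\le\|g\|_\av\bigl(\|\beta\|_\av+\bigo(\eps)\bigr).
\end{align*}
The bound on the coefficients follows from Lemma~\ref{lem:pe}.
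\end{proof}

\subsection{Perturbation of the factor, the gain and the cost}

The first two lemmas are known in more general forms. See~\citet[Lemma~5.4]{procrustes} for the factor, and~\citet{mania} or~\citet{newton} for the gain. \citet{part2} cite such results. We include proofs because the cases needed here are short.

\begin{lemma}\label{lem:fac}
Suppose that $\sigma_{\min}(M_j)=\Omega(1)$ and $\|\hat N_j-M_j^\top M_j\|_F\le\delta\le1$. Then $\|U_j^\top\hat M_j-M_j\|_F=\bigo(\delta)$ for some orthogonal matrix $U_j$.
\end{lemma}

\begin{proof}
Drop the index $j$ and let $E:=\hat M^\top\hat M-M^\top M$. The optimality of $\hat M$ gives $\|E\|_F\le2\delta$, so $\|\hat M\|=\bigo(1)$. Since $MM^\dagger=I$, the square matrix $S:=\hat MM^\dagger$ satisfies
\[
S^\top\hat M=M+(M^\dagger)^\top E,\qquad S^\top S=I+(M^\dagger)^\top EM^\dagger .
\]
Let $U$ be an orthogonal polar factor of $S$. Every singular value $s$ of $S$ obeys $|s-1|\le|s^2-1|$, so $\|S-U\|_F\le\|S^\top S-I\|_F=\bigo(\delta)$. Replace $S$ by $U$ in the first identity.
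\end{proof}

For the gain, we use the classical view of a stable linear quadratic problem as least squares in the input sequence; compare~\citet{zhang}.

\begin{lemma}\label{lem:gain}
Suppose that $\hat Q\succcurlyeq0$ and $\|\hat A-A\|,\|\hat B-B\|,\|\hat Q-Q\|\le\delta$, with $\delta$ small. Then $\hat A$ is stable, so $\hat K$ is well defined, and $\|\hat K-K\|=\bigo(\delta)$.
\end{lemma}

\begin{proof}
Work with square-summable sequences indexed by $t\ge0$, on which matrices act termwise. Let $Z$ be the unit delay, and let $\iota$ send a vector $a$ to the sequence $(a,0,0,\ldots)$. Put
\[
\cT:=(I-ZA)^{-1}=\sum\nolimits_{k\ge0}Z^kA^k,\qquad \cW:=\cT^\top Q\cT\succcurlyeq0,\qquad \cB:=ZB .
\]
These operators have norm $\bigo(1)$. Without noise, an input sequence $u$ produces the states $\cT(\iota x_0+\cB u)$ and the total cost $\|\iota x_0+\cB u\|_{\cW}^2+\|u\|_R^2$. This cost has a unique minimizer, whose first term is $Kx_0$ by (F2). Hence
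\begin{equation}\label{eq:K}
K=-\iota^\top(R+\cB^\top\cW\cB)^{-1}\cB^\top\cW\iota .
\end{equation}
By a Neumann series, $\hat\cT:=(I-Z\hat A)^{-1}$ exists and is within $\bigo(\delta)$ of $\cT$. In particular, $(\hat A^tx_0)_{t\ge0}=\hat\cT\iota x_0$ is square-summable for every $x_0$. So $\hat A$ is stable, and~\eqref{eq:K} also holds for the estimated model. In both models, the inverse in~\eqref{eq:K} has norm at most $r^{-2}$. By the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, the two inverses differ by $\bigo(\delta)$. The other factors are also bounded and differ by $\bigo(\delta)$.
\end{proof}

The last lemma starts from the classical completion of squares~\citep[Chapter~8]{astrom}. Related identities are used by~\citet{mania} for state feedback and by~\citet{kim} for finite-memory LQG controllers. Here open-loop stability bounds the error term by a small multiple of the cost itself, plus noise, and that multiple can be absorbed.

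\begin{lemma}\label{lem:cost}
Let $\pi$ apply $u_t=Fh_t$ for $t\ge H$, after $H$ inputs with finite second moments. Suppose that $\|F-KM\|\le\delta$, that $\rho^H\le\delta$, and that $H\delta^2$ is small. Then $J(\pi)-J^*=\bigo(H(d_x+d_y)\delta^2)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:dare} gives $\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2$ for all $x,u$. Take expectations at $(x_t,u_t)$, and split $u_t-Kx_t=(u_t-Kz_t)-K(x_t-z_t)$. By (F1),
\begin{equation}\label{eq:square}
\E c_t+\E\|x_{t+1}\|_P^2-\E\|x_t\|_P^2=J^*+\E\|u_t-Kz_t\|_\Psi^2 .
\end{equation}
Let $C_n:=\sum_{t=0}^n\E c_t$, which is finite for each $n$. For $t\ge H$, \eqref{eq:trunc} gives $u_t-Kz_t=(F-KM)h_t-K\oA^Hz_{t-H}$. Each observation and input occurs in at most $H$ histories. So~\eqref{eq:stable} and $r^2\|u_t\|^2\le c_t$ yield, for $n\ge H$,
\[
\sum_{t=H}^n\E\|u_t-Kz_t\|_\Psi^2\le\bigo(H\delta^2)\,\E\|X_n\|^2\le\bigo(H\delta^2)\,\E\|W_n\|^2\le\kappa\bigl(C_n+n(d_x+d_y)\bigr),
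\]
where $\kappa=\bigo(H\delta^2)$ is at most $1/2$. Sum~\eqref{eq:square} over $0\le t\le n$ and drop $\E\|x_{n+1}\|_P^2\ge0$. This gives
\[
(1-\kappa)C_n\le nJ^*+\kappa n(d_x+d_y)+C',
\]
with $C'$ finite and independent of $n$. Divide by $n$ and let $n\to\infty$ to get $J(\pi)-J^*\le2\kappa(J^*+d_x+d_y)$. Finally, $J^*=\bigo(d_x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\label{sec:proof}

Work on the event $\cE$ of Lemma~\ref{lem:mom}. Conditions~\eqref{eq:burn} say that $\rho^H\le T^{-1/2}$ and $Hd_x\eps^2\le1/a_0$. Hence $d_x\rho^H\le\eps$, and a large $a_0$ ensures every smallness condition below. For centered, jointly Gaussian vectors $\zeta,\zeta'$ and symmetric $N$, we use
\begin{equation}\label{eq:diff}
\bigl\|\,\|\zeta\|_N^2-\|\zeta'\|_N^2\bigr\|_{L^2}\le\sqrt3\,\|N\|\,\|\zeta-\zeta'\|_{L^2}\|\zeta+\zeta'\|_{L^2}.
\end{equation}
To see this, write the difference as $(\zeta-\zeta')^\top N(\zeta+\zeta')$. Then apply Cauchy--Schwarz and the Gaussian bound $\E\|\zeta\pm\zeta'\|^4\le3(\E\|\zeta\pm\zeta'\|^2)^2$.

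\medskip
\noindent\textbf{The representation.}
Regression~\eqref{eq:regN} is Lemma~\ref{lem:reg} with $Y_t=\oc_{t+j}$ and $V=\{\|h_{t,j}\|_N^2+b\}$. Take $f_t=\|M_jh_{t,j}\|^2+b_j$. Then $\|Y\|_F=\bigo(d_x)$ and $\|f\|_F=\bigo(d_x^2)$, so $\|Y-f\|_F=\bigo(D)$. By Proposition~\ref{prp:mean}, $\beta_t=\|z_{t,j}\|^2-\|M_jh_{t,j}\|^2$. By~\eqref{eq:cov}, \eqref{eq:trunc} and~\eqref{eq:diff}, $\|\beta\|_\av=\bigo(d_x\rho^H)=\bigo(\eps)$. Therefore $\|\hat N_j-M_j^\top M_j\|_F=\bigo(\eps)$. Proposition~\ref{prp:cond} and Lemma~\ref{lem:fac} give orthogonal matrices $U_j$ with
\begin{equation}\label{eq:Mj}
\|U_j^\top\hat M_j-M_j\|_F=\bigo(\eps),\qquad j\in\{0,1\}.
\end{equation}
The case $j=0$ is the first claim of the theorem.

In either method, replacing $\hat M$ by $U_0^\top\hat M$ turns $(\hat A,\hat B,\hat Q,\hat K)$ into $(U_0^\top\hat AU_0,\,U_0^\top\hat B,\,U_0^\top\hat QU_0,\,\hat KU_0)$. The policy is unchanged, so we may assume $U_0=I$. Then $\hat M$ has full row rank, and $\|\hat M\|$ and $\|\hat M^\dagger\|$ are $\bigo(1)$. With $\hat M$ held fixed in the expectation, \eqref{eq:cov} and~\eqref{eq:trunc} give
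\begin{equation}\label{eq:z}
\|\hat z_t-z_t\|_{L^2}=\bigo\bigl(\|\hat M-M\|_F+\sqrt{d_x}\,\rho^H\bigr)=\bigo(\eps)\qquad(t\ge H).
\end{equation}

\medskip
\noindent\textbf{The cost matrix.}
Regression~\eqref{eq:regQ} is Lemma~\ref{lem:reg} with $j=0$, $Y_t=\|x_t\|_Q^2$ and $V=\{\|\hat Mh_t\|_N^2+b\}$. Take $f_t=\|\hat z_t\|_Q^2+b_Q$, so that again $\|Y-f\|_F=\bigo(D)$. By Proposition~\ref{prp:mean}, $\beta_t=\|z_t\|_Q^2-\|\hat z_t\|_Q^2$. By~\eqref{eq:diff} and~\eqref{eq:z}, $\|\beta\|_\av=\bigo(\sqrt{d_x}\,\eps)$. Projection onto the positive semidefinite cone is nonexpansive and fixes $Q$, so
\[
\|\hat Q-Q\|_F\le\|\widetilde Q-Q\|_F\le\|\hat M^\dagger\|^2\,\|\hat M^\top(\widetilde Q-Q)\hat M\|_F=\bigo(\sqrt{d_x}\,\eps).
\]

\medskip
\noindent\textbf{The dynamics, in both methods.}
Let $\Theta:=[A,B]$ in \corele{} and $\Theta:=U_1^\top$ in \coreli{}. In both cases, \eqref{eq:Mj} gives $\|\Theta G-M_1\|=\bigo(\eps)$. Let $a$ be any unit vector. By the normal equations of~\eqref{eq:dyn}, $a^\top\hat\Theta Gh_{t,1}$ is a least-squares fit of $Y_t=a^\top\hat z_{t+1}$ in $V=\{\theta^\top Gh_{t,1}\}\subseteq\cQ_1$. Take $f_t=a^\top\Theta Gh_{t,1}$, so that $\|Y-f\|_F=\bigo(1)$. The tower property gives $\E[z_{t+1}\mid\cG_{t,1}]=z_{t,1}$, and hence
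\[
\beta_t=a^\top\E[\hat z_{t+1}-z_{t+1}\mid\cG_{t,1}]+a^\top(z_{t,1}-M_1h_{t,1})+a^\top(M_1-\Theta G)h_{t,1}.
\]
The three terms are $\bigo(\eps)$ in $L^2$, by~\eqref{eq:z}, \eqref{eq:trunc} and~\eqref{eq:cov}. Lemma~\ref{lem:reg} gives $\|a^\top(\hat\Theta-\Theta)G\|=\bigo(\eps)$, uniformly in $a$. So $\hat\Theta G$ is within $\bigo(\eps)$ of $M_1$, and therefore of $[A\hat M,B]$. Multiplying on the right by $\diag(\hat M^\dagger,I)$ yields
\[
\|[\hat A,\hat B]-[A,B]\|=\bigo(\eps).
\]

\medskip
\noindent\textbf{The policy.}
Lemma~\ref{lem:gain} now gives $\|\hat K-K\|=\bigo(\sqrt{d_x}\,\eps)$, so $\|\hat K\hat M-KM\|=\bigo(\sqrt{d_x}\,\eps)$. Since $\rho^H\le\eps$ and $Hd_x\eps^2$ is small, Lemma~\ref{lem:cost} applies with $F=\hat K\hat M$. It gives
\[
J(\hat\pi)-J^*=\bigo\bigl(Hd_x(d_x+d_y)\eps^2\bigr),
\]
which is the second claim. \qed

\section{Additional discussion on the earlier proof}

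The algorithms, the normalization and the order of the four final steps are due to~\citet{part2}. The table shows what replaces each technical part of their analysis.

\begin{center}
\small
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
\citet{part2} & This paper\\
\midrule
Blocking and sub-Weibull concentration for the regression noise (their Proposition~3) & A conditional mean and the moment bound (Proposition~\ref{prp:mean}, Lemma~\ref{lem:mom})\\[3pt]
Lower bounds for Gaussian quadratic forms, small-ball condition and covering (their Lemmas~1--3) & A variance formula and the same moment bound (Lemma~\ref{lem:pe})\\[3pt]
Quadratic and linear regression with perturbed covariates (their Lemmas~4 and~5) & The normal equations (Lemma~\ref{lem:reg})\\[3pt]
Separate analyses of the two dynamics estimators & One analysis of~\eqref{eq:dyn}\\[3pt]
Closed-loop stability and covariance perturbation (their Lemma~6 and cited results) & Completion of squares (Lemma~\ref{lem:cost})\\
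\bottomrule
\end{tabular}
\end{center}

The last replacement also settles a technical point. The earlier proof passes to state feedback by substituting $M^\dagger Mh_t$ for $h_t$. This omits the component of $h_t$ in the kernel of $M$, where $\hat M$ need not vanish. Lemma~\ref{lem:cost} accounts for the whole history.

We did not optimize exponents. Even so, our suboptimality bound is at most
\[
\bigo\bigl(H^8d_x^{16}(d_y+d_u)^8\log^4(e/p)\,T^{-1}\bigr),
\]
compared with $\bigo(H^{22}d_x^{23}(d_y+d_u)^{21}d_u\log^5(T/p)\,T^{-1})$ in the earlier proof. One intermediate exponent is larger. Our representation error carries $\log^2(e/p)$, where that proof reports $\log^{1/2}(H/p)$. Both are within the polynomial that the theorem asserts.

\section{Concluding remarks}

The guarantee for cost-driven representation learning in time-invariant LQG control follows from the concentration of empirical moments up to order four. Because that bound is uniform over quadratics, reusing one trajectory at every stage needs no further argument. The proof relies on Gaussian noise and on open-loop stability, both of which the theorem assumes. Its constants grow as $\rho$ approaches one. For marginally stable systems, which lie outside the theorem, small-ball arguments may still be the appropriate tool.

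\end{document}
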